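\documentclass{article}

\usepackage{microtype}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[compress]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Gradient Compressibility Determines Performance of Differentially-Private Convex Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
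\maketitle

\begin{abstract}
We determine how much the structure of gradients can help in private convex learning. Suppose that the per-record gradients lie in an arbitrary known symmetric convex set. Let $\Delta(\kappa,b)$ be the smallest distortion with which this set can be compressed to $\kappa$ linear measurements and $b$ additional bits. For $n$ records and $\rho$-concentrated differential privacy, put $N=n\sqrt{\rho}$. We prove that the optimal excess empirical risk over the Euclidean unit ball is
\[
\max_{0\leq\kappa\leq N^2}\frac{\sqrt{\kappa+1}}{N}\,\Delta\!\left(\kappa,\frac{\kappa^2}{N^2}\right),
\]
up to logarithmic factors in $N$ and the dimension. This holds for every gradient set and every sample size, without smoothness. The rate is attained by compressing each gradient and adding Gaussian noise, and the lower bound applies to all private algorithms. Low rank and short description are therefore the only properties of a gradient set that reduce the cost of privacy. For gradient sets that are invariant under sign changes, which include the usual models of sparsity, the formula also holds for $(\epsilon,\delta)$-differential privacy.
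\end{abstract}

\section{Introduction}
Private training adds noise to every coordinate of the gradient~\cite{abadi}, so its error grows with the number $d$ of parameters. For convex Lipschitz losses, an excess risk of order $\sqrt{d}/(n\epsilon)$ is unavoidable with $n$ records and privacy budget $\epsilon$~\cite{bst}. For large models, this guarantee can be empty.

Gradients are often structured, however. They may be sparse, have rapidly decaying entries, lie near a subspace, or form low-rank matrices. It is then natural to compress them before adding noise. Kerkouche et al.~\cite{kerkouche} found this useful in experiments. Farokhi~\cite{farokhi} asked when it helps in general, and argued that keeping the largest entries pays off for small privacy budgets but not necessarily for large ones. The bound in~\cite{farokhi} has a sparsification term that does not vanish as $n$ grows, and it has no matching lower bound. Later work found nearly optimal rates for particular structures, such as exact sparsity~\cite{ghazi}. The general questions remained. Which structures help, and by how much? Can an algorithm profit from structure that no compressor captures?

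In this paper, we answer these questions for all gradient sets at once. Let $\G\subseteq\R^d$ be the set of possible per-record gradients. Consider compressors that describe $g\in\G$ by its projection onto a fixed $\kappa$-dimensional subspace, together with one of $2^b$ codewords. Let $\Delta_\G(\kappa,b)$ be the best worst-case Euclidean error of such a compressor. Low-rank projection is the case $b=0$. Quantization, and sparsification followed by rounding, are cases with $\kappa=0$.

\begin{theorem}[Informal]
For convex losses with gradients in $\G$ and models in the Euclidean unit ball, the optimal excess empirical risk under $\rho$-concentrated differential privacy is
\begin{align*}
\max_{0\leq\kappa\leq N^2}\frac{\sqrt{\kappa+1}}{N}\,\Delta_\G\!\left(\kappa,\frac{\kappa^2}{N^2}\right),\qquad N=n\sqrt{\rho},
\end{align*}
up to a factor $\mathcal{O}(\log^{3/2}(2N))$ above and a factor $\mathcal{O}(\log^{1/4}(2d))$ below.
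\end{theorem}

The formula gives an exchange rate: $b$ bits cost as much privacy as $N\sqrt{b}$ linear measurements. It also makes the two regimes suggested in~\cite{farokhi} precise. If $N\geq d$, every nonzero term has $b<1$. Sparsification and quantization are then of no use, and only low-rank structure counts. If $N\ll d$, bits become affordable, and they can remove the polynomial dependence on $d$. The gain must come from the gradients themselves. Under the entrywise bound assumed in~\cite{farokhi}, no method improves the worst-case rate at any budget, apart from logarithms. Section~\ref{sec:examples} works out this and other examples. For gradients bounded in $\ell_p$, the rate changes form at $p=4/3$.

The upper bound splits each gradient across scales, so that each piece receives noise in proportion to its own size. The converse is the harder part. Privacy limits the information that the output carries about a sum of independent vectors. We must therefore show that if single gradients are hard to compress, then so are sums of independent gradients. This is false without qualification: a sum of vectors from a $\kappa$-dimensional subspace takes only $\mathcal{O}(\kappa)$ bits at constant relative accuracy, however many terms it has. Proposition~\ref{prop:sums} shows that this is the only obstruction. If $\kappa$ measurements and $b$ bits do not suffice for one gradient, then a suitable sum of $m$ independent gradients needs on the order of $\min\{\kappa,mb/\log d\}$ bits.

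\section{Related Work}
Two kinds of gradient structure have been studied most. The first is closeness to a subspace~\cite{kairouz,zhou,li}. The second is sparsity. The closest result on learning is that of Ghazi et al.~\cite{ghazi}. For $s$-sparse gradients in high dimension, they obtain the rate $s^{1/4}/\sqrt{n\epsilon}$ up to logarithms, with a nearly matching lower bound for mean estimation. Zhang and Xie~\cite{zhangxie} give convergence bounds for private training on a selected set of coordinates. These works each treat one structure. Talwar et al.~\cite{ttz} instead exploit the constraint set, through its Gaussian width. Unconstrained generalized linear models avoid the dimension for a different reason~\cite{song}: each loss has its own one-dimensional range of gradients. That assumption is not a property of a common gradient set, and we do not cover it.

Geometric characterizations have mainly been sought for the simpler task of releasing one average, beginning with Hardt and Talwar~\cite{ht}. Factorization norms describe the error for large samples~\cite{enu}. For small samples, the mechanisms in~\cite{ntz,nikolov} are optimal up to a power of the logarithm of the number of possible records. For a general convex set, this factor is polynomial in $d$. B{\l}asiok et al.~\cite{bbns} removed it under concentrated privacy by using covering numbers. Their upper and lower bounds match at constant accuracy $\alpha$, but differ by a power of $1/\alpha$ in general, so they do not determine the rate. Our lower bound is proved through mean estimation and has neither loss.

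Several ingredients are borrowed. The decomposition across scales follows the chaining mechanism in~\cite{bbns}, and the separate treatment of a subspace follows~\cite{ntz}. The update rule is Gaussian smoothing with random playout from online learning~\cite{rss,alst}. The link between concentrated privacy and mutual information is from~\cite{bunsteinke}. Conditioning on noisy observations until a posterior stabilizes is the idea behind pinning and stochastic localization~\cite{eldan,elalaoui}. Theorem~\ref{tho:approx} uses the block construction in~\cite{ghazi} and the fingerprinting lemma in~\cite{bsu}.

\section{Differentially-Private Machine Learning}
Throughout, $\|\cdot\|$ is the Euclidean norm and $\B$ is its unit ball. The letters $c$ and $C$ denote positive absolute constants that may change between lines. Mutual information $I(\cdot\,;\cdot)$ and relative entropy $\KL$ are in nats. The Gaussian width of a bounded set is $w(K):=\E\sup_{x\in K}\langle\xi,x\rangle$, where $\xi$ is a standard Gaussian vector. We use two standard facts about a set $K$ of $M$ points~\cite{vershynin}. If the points have norm at most $r$, then $w(K)\leq r\sqrt{2\ln M}$. If they are pairwise at least $r$ apart, then $w(K)\geq cr\sqrt{\ln M}$ (Sudakov's inequality).

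We identify each record with its loss function, so that a dataset is a tuple $\D=(\ell_1,\dots,\ell_n)$. Given a nonempty compact convex set $\Theta\subseteq\B$, the training problem is
\begin{align*}
\theta^*\in\argmin_{\theta\in\Theta}f_\D(\theta),\qquad f_\D(\theta):=\frac1n\sum_{i=1}^n\ell_i(\theta).
\end{align*}
Other radii are handled by rescaling.

\begin{assumption}\label{assum:gradient}
The set $\G\subseteq\R^d$ is public, compact and convex, with $\G=-\G\neq\{0\}$. Each loss $\ell_i:\R^d\to\R$ is convex, and all its subgradients lie in $\G$.
\end{assumption}

The \emph{risk} of an algorithm $\mathcal{A}$ is the supremum of $\E f_\D(\mathcal{A}(\D))-f_\D(\theta^*)$ over all datasets of size $n$ that satisfy Assumption~\ref{assum:gradient}. Two datasets are \emph{adjacent} if they differ in one record.

\begin{definition}[Differential Privacy]
An algorithm $\mathcal{A}$ is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if, for all adjacent $\D,\D'$ and all $a>1$, the R\'enyi divergence of order $a$ between $\mathcal{A}(\D)$ and $\mathcal{A}(\D')$ is at most $\rho a$. It is $(\epsilon,\delta)$-differentially private if $\mathbb{P}\{\mathcal{A}(\D)\in\mathbb{S}\}\leq e^\epsilon\,\mathbb{P}\{\mathcal{A}(\D')\in\mathbb{S}\}+\delta$ for all adjacent $\D,\D'$ and measurable $\mathbb{S}$.
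\end{definition}

We use the following facts from~\cite{bunsteinke}. Adding $\mathcal{N}(0,\sigma^2\Id)$ noise to a statistic of Euclidean sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. The parameter $\rho$ adds under adaptive composition. A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private. Finally, its outputs on datasets that differ in $q$ records have relative entropy at most $\rho q^2$.

\begin{definition}[Compressibility]
For $\kappa,b\geq0$, let $\Delta_\G(\kappa,b)$ be the infimum of all $r\geq0$ such that
\[
\G\subseteq E+\mathcal{C}+r\B
\]
for some subspace $E$ of dimension at most $\kappa$ and some set $\mathcal{C}$ of at most $2^b$ points. For $N\geq1$, let
\begin{align}\label{eqn:gamma}
\Gamma(\G,N):=\max_{\kappa\in\{0,\dots,\lfloor N^2\rfloor\}}\frac{\sqrt{\kappa+1}}{N}\,\Delta_\G\!\left(\kappa,\frac{\kappa^2}{N^2}\right).
\end{align}
\end{definition}

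By symmetry of $\G$, a codebook $\mathcal{C}$ with one point can be replaced by $\{0\}$. In particular, $\Delta_\G(0,0)=\max_{g\in\G}\|g\|$.

We start with the upper bound. The first step turns the compressors in~\eqref{eqn:gamma} into an encoding $\phi$ of gradients and a matching encoding $\psi$ of models.

\begin{proposition}\label{prop:encode}
Let $\Gamma=\Gamma(\G,N)$. There are a measurable map $\phi$ on $\G$ and a continuous map $\psi$ on $\B$, with values in a common Euclidean space and $\psi(0)=0$, such that, for all $g\in\G$ and $\theta\in\B$,
\begin{align*}
\|\phi(g)\|&\leq1,\\
|\langle g,\theta\rangle-\langle\phi(g),\psi(\theta)\rangle|&\leq C\,\Gamma\log(2N),\\
w(\psi(\B))&\leq C\,N\Gamma\log^{3/2}(2N).
\end{align*}
\end{proposition}

\begin{proof}
Let $J$ be the largest integer with $4^J-1\leq N^2$, so that $2^J>N/2$. For $0\leq j\leq J$, put $r_j:=2^{1-j}N\Gamma$ and $b_j:=16^j/N^2$. Taking $\kappa=4^j-1$ in~\eqref{eqn:gamma} gives
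\[
\G\subseteq E_j+\mathcal{C}_j+r_j\B,\qquad\dim E_j\leq4^j-1,\qquad|\mathcal{C}_j|\leq2^{b_j}.
\]
We take $\mathcal{C}_j=\{0\}$ if $j=0$ or $b_j<1$. After replacing $E_j$ by $E_0+\dots+E_j$, the subspaces are nested and $\dim E_j\leq2\cdot4^j$. Let $P_j$ be the orthogonal projection onto $E_j^\perp$.

For $g\in\G$, let $z_j\in\mathcal{C}_j$ be the first codeword for which $e_j:=P_j(g-z_j)$ has norm at most $r_j$. Then $e_0=g$, so $g=\sum_{j=1}^J(g_j'+g_j'')+e_J$ with
\begin{align*}
g_j':=(\Id-P_j)e_{j-1},\qquad g_j'':=P_je_{j-1}-e_j=P_j(z_j-z_{j-1}).
\end{align*}
Here $g_j'\in E_j$, $\|g_j'\|\leq2r_j$, $\|g_j''\|\leq3r_j$, and $\|e_J\|\leq4\Gamma$. Let $H_j:=\conv\{\pm g_j'':g\in\G\}$. If $b_j<1$, then $H_j=\{0\}$. Otherwise, $H_j$ is the hull of at most $2^{3b_j}$ points. In both cases,
\[
w(H_j)\leq7r_j\sqrt{b_j}.
\]

For $\theta\in\B$, let $\theta_j':=(\Id-P_j)\theta$, and let $\theta_j''$ be the point of $H_j/\Gamma$ nearest to $\theta$. Then $\langle g_j',\theta\rangle=\langle g_j',\theta_j'\rangle$. The optimality condition for $\theta_j''$ gives
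\[
|\langle g_j'',\theta-\theta_j''\rangle|\leq\Gamma\langle\theta_j'',\theta-\theta_j''\rangle\leq\Gamma\|\theta\|^2/4\leq\Gamma/4.
\]
With $\gamma:=\sqrt{13(J+1)}$, define
\begin{align*}
\phi(g):=\frac1\gamma\left(\frac{g_j'}{r_j},\frac{g_j''}{r_j}\right)_{j=1}^J,\qquad
\psi(\theta):=\gamma\left(r_j\theta_j',\,r_j\theta_j''\right)_{j=1}^J.
\end{align*}
Then $\|\phi(g)\|\leq1$, and the two inner products differ by at most $(4+J/4)\Gamma$. Finally,
\begin{align*}
w(\psi(\B))\leq\gamma\sum_{j=1}^J\left(r_j\sqrt{\dim E_j}+\frac{r_jw(H_j)}{\Gamma}\right)\leq\gamma J(2\sqrt2+28)N\Gamma.
\end{align*}
The claim follows because $J+1\leq C\log(2N)$.
\end{proof}

Algorithm~\ref{alg:train} uses these encodings for training. It touches the data only through noisy averages of encoded gradients. In it, $\vartheta(v)$ is a fixed measurable choice from $\argmin_{\theta\in\Theta}\langle v,\psi(\theta)\rangle$, and $\zeta,\xi_1,\xi_2,\dots$ are independent standard Gaussian vectors.

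\begin{algorithm}[t]
\caption{\label{alg:train} Private training with compressed gradients.}
\begin{algorithmic}[1]
\REQUIRE Dataset $\D$, budget $\rho$, maps $\phi,\psi$ from Proposition~\ref{prop:encode} for $N=n\sqrt\rho$
\ENSURE Private model $\bar\theta\in\Theta$
\STATE $T\leftarrow\lceil N^2\rceil$, $\sigma\leftarrow\sqrt{2T}/N$, and $v[1]\leftarrow0$
\FOR{$t=1,\dots,T$}
\STATE $\theta[t]\leftarrow\E_\zeta\,\vartheta(v[t]+\sigma\sqrt{T-t+1}\,\zeta)$
\STATE $g_i[t]\leftarrow$ the subgradient of $\ell_i$ at $\theta[t]$ of least norm, for each $i$
\STATE $p[t]\leftarrow\frac1n\sum_{i=1}^n\phi(g_i[t])$
\STATE $v[t+1]\leftarrow v[t]+p[t]+\sigma\xi_t$
\ENDFOR
\STATE Return $\bar\theta=\frac1T\sum_{t=1}^T\theta[t]$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
If $N=n\sqrt\rho\geq1$, then Algorithm~\ref{alg:train} is $\rho$-zCDP and has risk at most $C\,\Gamma(\G,N)\log^{3/2}(2N)$.
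\end{proposition}

\begin{proof}
Given $v[t]$, the vector $p[t]$ has sensitivity at most $2/n$. Each iteration is therefore zCDP with parameter $2/(n\sigma)^2=\rho/T$, which proves privacy.

Let $W:=w(\psi(\B))$ and $R:=\max_{\B}\|\psi\|$. Since $\psi(0)=0$, we have $R\leq\sqrt{2\pi}\,W$. Define
\[
h(v):=\max_{\theta\in\Theta}\langle-v,\psi(\theta)\rangle,\qquad
\Phi_t(v):=\E\,h(v+s_t\zeta),\qquad s_t:=\sigma\sqrt{T-t+1}.
\]
The function $h$ is convex and $R$-Lipschitz. For $t\leq T$, the Hessian of $\Phi_t$ equals $s_t^{-1}\E[\nabla h(v+s_t\zeta)\zeta^\top]$, so its operator norm is at most $R/s_t$. Put
\[
x[t]:=-\nabla\Phi_t(v[t])=\E_\zeta\,\psi(\vartheta(v[t]+s_t\zeta)).
\]
Because $s_t^2=s_{t+1}^2+\sigma^2$ and $\|p[t]\|\leq1$,
\begin{align*}
\E\Phi_{t+1}(v[t+1])=\E\Phi_t(v[t]+p[t])\leq\E\Phi_t(v[t])-\E\langle p[t],x[t]\rangle+\frac{R}{2s_t}.
\end{align*}
At the two ends, $\Phi_1(0)\leq\sigma\sqrt T\,W$ and $\E\Phi_{T+1}(v[T+1])\geq-\sum_t\E\langle p[t],\psi(\theta^*)\rangle$. Summing over $t$ yields
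\begin{align}\label{eqn:regret}
\frac1T\sum_{t=1}^T\E\langle p[t],x[t]-\psi(\theta^*)\rangle\leq\frac{\sigma W}{\sqrt T}+\frac{R}{\sigma\sqrt T}\leq\frac{4W}{N}.
\end{align}
The pair $(\theta[t],x[t])$ is an average of pairs $(\theta,\psi(\theta))$. Proposition~\ref{prop:encode} thus gives $|\langle g,\theta[t]\rangle-\langle\phi(g),x[t]\rangle|\leq C\Gamma\log(2N)$ for every $g\in\G$. By convexity,
\begin{align*}
f_\D(\theta[t])-f_\D(\theta^*)&\leq\frac1n\sum_{i=1}^n\langle g_i[t],\theta[t]-\theta^*\rangle\\
&\leq\langle p[t],x[t]-\psi(\theta^*)\rangle+C\Gamma\log(2N).
\end{align*}
Average over $t$, and apply Jensen's inequality, \eqref{eqn:regret}, and the bound on $W$.
\end{proof}

We turn to the converse. First, any learner can be used to estimate an average gradient modulo a subspace.

\begin{proposition}\label{prop:reduction}
Suppose that an algorithm with outputs in $\R^d$ has risk at most $\alpha$ for $\Theta=\B$. Let $P$ be an orthogonal projection and let $\lambda>0$. Then there is an estimator $\hat\mu\in\lambda\B$, with the same privacy guarantee on inputs $g_1,\dots,g_n\in\G$, such that
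\[
\E\|\hat\mu-\mu\|^2\leq4\lambda\alpha\quad\text{whenever }\|\mu\|\leq\lambda,\qquad\text{where }\mu:=\frac1n\sum_{i=1}^nPg_i.
\]
\end{proposition}

\begin{proof}
Let $Q_\theta(v):=\langle v,\theta\rangle-\|Pv\|^2/(2\lambda)$. Run the algorithm on the losses
\[
\ell_i(\theta):=\frac12\Big(\max_{v\in\G}Q_\theta(v)-\langle g_i,\theta\rangle\Big).
\]
They are convex, and their subgradients lie in $(\G-\G)/2=\G$. Write $\bar g$ for the average of the $g_i$. Direct substitution gives $2f_\D(\mu/\lambda)=-\|\mu\|^2/(2\lambda)$. For the output $\theta$, let $v$ maximize $Q_\theta$ over $\G$. First-order optimality gives $Q_\theta(v)\geq Q_\theta(\bar g)+\|Pv-\mu\|^2/(2\lambda)$, and hence
\[
f_\D(\theta)-f_\D(\mu/\lambda)\geq\|Pv-\mu\|^2/(4\lambda).
\]
If $\|\mu\|\leq\lambda$, then $\mu/\lambda$ is feasible, so the left side has expectation at most $\alpha$. Take $\hat\mu$ to be the projection of $Pv$ onto $\lambda\B$.
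\end{proof}

The next proposition is the main step. It does not involve privacy.

\begin{proposition}\label{prop:sums}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\HH\subseteq\B\subseteq\R^d$ be compact, convex and symmetric, with $\Delta_\HH(\kappa,b)\geq1/4$. Put $L:=\log_2(2d)$. Suppose that the integer $m\geq1$ and the real number $k>0$ satisfy either
\begin{enumerate}
\item[(a)] $k=1$ and $m\leq\kappa+1$, or
\item[(b)] $b\geq1$, $k\leq c_0b/L$, and $mk\leq c_0\kappa$.
\end{enumerate}
Then there are independent zero-mean random vectors $u_1,\dots,u_m\in\HH$ such that, for every random vector $\hat S$,
\[
I(u_1,\dots,u_m;\hat S)\leq mk\quad\Longrightarrow\quad\E\Big\|\hat S-\sum_{i=1}^mu_i\Big\|^2\geq c_0m.
\]
\end{proposition}

\begin{proof}
In case (a), choose $h_1,\dots,h_m\in\HH$ in turn, each at distance at least $1/4$ from the span of the earlier ones. Let $u_i=t_ih_i$, where the $t_i$ are independent and uniform on $[-1,1]$. Their sum $S$ is uniform on an $m$-dimensional parallelepiped of volume at least $2^{-m}$. Its differential entropy given $\hat S$ is therefore at least $-m\ln2-m$. Gaussians maximize entropy for a given second moment, so $\E\|\hat S-S\|^2\geq m/(8\pi e^3)$.

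We prove case (b) in four steps.

\smallskip
\emph{Step 1: A hard distribution.} Let
\[
\mathcal{M}:=\{M:0\preceq M\preceq\Id,\ \tr M\leq\kappa/2\}.
\]
For $M\in\mathcal{M}$, let $E$ be spanned by the eigenvectors with eigenvalue above $1/2$. Then $\dim E\leq\kappa$ and $\|(\Id-M)x\|\geq\dist(x,E)/2$ for all $x$. Since $\Delta_\HH(\kappa,b)\geq1/4$, there are $\lfloor2^b\rfloor$ points of $\HH$ that are pairwise at least $1/5$ apart modulo $E$. Let $\zeta$ be standard Gaussian, and let $z$ maximize $\langle\zeta,(\Id-M)z\rangle$ among these points. Then $I(\zeta;z)\leq b$. Sudakov's inequality gives $\E\langle\zeta,(\Id-M)z\rangle\geq4a\sqrt b$ for an absolute constant $a\in(0,1)$.

This expectation is affine in $M$ and linear in the matrix $\E[z\zeta^\top]$. As $z$ ranges over $\HH$-valued vectors with $I(\zeta;z)\leq b$, these matrices form a bounded convex set, because mutual information is convex in the channel. The minimax theorem gives a single such $z$ with
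\[
\E\langle\zeta,(\Id-M)z\rangle\geq2a\sqrt b\qquad\text{for all }M\in\mathcal{M}.
\]
Fix this $z$. Let $\omega$ be generated from $z$ and independent randomness, with $I(z;\omega)\leq a^2b/2$, and put $\hat z:=\E[z|\omega]$. We claim that
\begin{align}\label{eqn:hard}
\tr\big((\Id-M)\,\E[(z-\hat z)(z-\hat z)^\top]\big)\geq a^2/2\qquad\text{for all }M\in\mathcal{M}.
\end{align}
A distribution with mean $x$ has relative entropy at least $\|x\|^2/2$ from the standard Gaussian. Hence $\E\|\E[\zeta|V]\|^2\leq2I(\zeta;V)$ for every $V$. Apply this with $V=\omega$ and with $V=(z,\omega)$. The Cauchy--Schwarz inequality gives
\begin{align*}
2a\sqrt b&\leq\E\langle\zeta,(\Id-M)\hat z\rangle+\E\langle\zeta,(\Id-M)(z-\hat z)\rangle\\
&\leq a\sqrt b+\sqrt{2b}\,\big(\E\|(\Id-M)(z-\hat z)\|^2\big)^{1/2}.
\end{align*}
Since $(\Id-M)^2\preceq\Id-M$, this proves~\eqref{eqn:hard}.

\smallskip
\emph{Step 2: Observing $z$ until its covariance is stable.} Put
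\[
\eta:=\frac{a^2}{28},\qquad\sigma:=\frac{\eta^4}{3\sqrt k},\qquad L_0:=\left\lceil\frac{1+2\ln(d+1)}{\eta^2}\right\rceil.
\]
Let $y_l:=z+\sigma\xi_l$ for $1\leq l\leq L_0$, with fresh independent standard Gaussians $\xi_l$. Since $\|z\|\leq1$,
\[
I(z;y_1,\dots,y_{L_0})\leq\frac{L_0}{2\sigma^2}=\frac{9kL_0}{2\eta^8}\leq\frac{a^2b}{2},
\]
provided that $c_0$ is small enough. Let $\hat z_l$ and $C_l$ be the conditional mean and covariance of $z$ given $y_1,\dots,y_l$, and let $\Sigma_l:=\E C_l$. Thus~\eqref{eqn:hard} applies to every $\Sigma_l$.

Consider the block-diagonal matrices
\[
\varrho_l:=\E\big[zz^\top\oplus(1-\|z\|^2)\,\big|\,y_1,\dots,y_l\big].
\]
They are positive semidefinite, have unit trace, and form a martingale. Their entropy $H(\varrho):=-\tr\varrho\ln\varrho$ lies in $[0,\ln(d+1)]$. The quantum Pinsker inequality~\cite{watrous} states that $\tr\varrho(\ln\varrho-\ln\varrho')\geq\frac12\|\varrho-\varrho'\|_*^2$, where $\|\cdot\|_*$ is the trace norm. With the martingale property, it gives
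\[
\E\|\varrho_l-\varrho_{l-1}\|_*^2\leq2\big(\E H(\varrho_{l-1})-\E H(\varrho_l)\big).
\]
Also $\sum_l\E\|\hat z_l-\hat z_{l-1}\|^2\leq1$. Hence, for some $l\leq L_0$,
\[
\E\|\varrho_l-\varrho_{l-1}\|_*^2+\E\|\hat z_l-\hat z_{l-1}\|^2\leq\eta^2.
\]
Fix this $l$. The matrix $C_l$ is the upper block of $\varrho_l$ minus $\hat z_l\hat z_l^\top$, so
\begin{align}\label{eqn:stable}
\E\|C_l-C_{l-1}\|_*\leq3\eta.
\end{align}

Let $u:=z-\hat z_{l-1}$, and denote its law by $\nu$. This vector has mean zero and lies in $2\HH$. Let $u_1,\dots,u_m$ be independent copies of it, with sum $S$. We show that no $\hat S$ satisfies both
\begin{align}\label{eqn:contrary}
I(u_1,\dots,u_m;\hat S)\leq mk\qquad\text{and}\qquad\E\|\hat S-S\|^2\leq\eta^2m.
\end{align}
The vectors $u_i/2$ then prove the proposition. Suppose that~\eqref{eqn:contrary} holds.

\smallskip
\emph{Step 3: From a short description to a denoiser.} Let $Z$ be the closure of
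\[
\big\{m\,\E_{x\sim Q}[x]:\KL(Q\|\nu)\leq k/\eta^4\big\}.
\]
It is compact and convex, and it contains $0$. For every $Q$ and $\lambda>0$, the variational formula for relative entropy gives
\[
\lambda\,\E_{x\sim Q}\langle\xi,x\rangle\leq\KL(Q\|\nu)+\ln\E_{x\sim\nu}e^{\lambda\langle\xi,x\rangle}.
\]
For standard Gaussian $\xi$, the last term has expectation at most $2\lambda^2$ by Jensen's inequality. Optimizing over $\lambda$ gives
\begin{align}\label{eqn:width}
w(Z)\leq3m\sqrt k/\eta^2=\eta^2m/\sigma.
\end{align}

Let $\bar Q$ be the average over $i$ of the conditional laws of $u_i$ given $\hat S$. By convexity and independence,
\[
\E\KL(\bar Q\|\nu)\leq\frac1m\sum_{i=1}^mI(u_i;\hat S)\leq k.
\]
Markov's inequality shows that $\E[S|\hat S]=m\,\E_{x\sim\bar Q}[x]$ lies in $Z$ except with probability $\eta^4$. On the exceptional event, we use $\dist(S,Z)\leq\|S\|$. Expanding the fourth moment gives $\E\|S\|^4\leq48m^2$. Therefore,
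\[
\E\dist(S,Z)^2\leq\eta^2m+\sqrt{48}\,\eta^2m\leq8\eta^2m.
\]

Let $\Pi$ be the nearest-point map onto $Z$, and let $\xi$ be an independent standard Gaussian. For $s\in Z$, we have $\|\Pi(s+\sigma\xi)-s\|^2\leq\sigma\langle\xi,\Pi(s+\sigma\xi)-s\rangle$. By~\eqref{eqn:width}, the right side has expectation at most $\eta^2m$. Take $s=\Pi(S)$ and use that $\Pi$ is $1$-Lipschitz. The error $V:=\Pi(S+\sigma\xi)-S$ then satisfies
\[
\E\|V\|^2\leq(2\sqrt8+1)^2\eta^2m\leq49\eta^2m.
\]
Given $\xi$, the vectors $\E[V|u_i,\xi]-\E[V|\xi]$ are projections of $V$ onto mutually orthogonal subspaces of $L^2$, and they have equal norms. So each has second moment at most $49\eta^2$. In terms of
\[
F(x):=\E\,\Pi(x+u_2+\dots+u_m),\qquad G(x):=\E\,\Pi(x+S),
\]
this says that
\begin{align}\label{eqn:denoise}
\E\|F(u+\sigma\xi)-u-G(\sigma\xi)\|^2\leq49\eta^2.
\end{align}
Thus one noisy observation recovers $u$, up to a term that depends only on the noise. We show next that this term can hide only $\kappa/2$ dimensions.

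\smallskip
\emph{Step 4: The contradiction.} In~\eqref{eqn:denoise}, take $\xi=\xi_l$, which is independent of $(z,y_1,\dots,y_{l-1})$. Then $u+\sigma\xi=y_l-\hat z_{l-1}$ is a function of $y_1,\dots,y_l$. Hence $z-\hat z_l$ is orthogonal in $L^2$ to $F(u+\sigma\xi)$. Also $\E\langle z-\hat z_l,u\rangle=\tr\Sigma_l\leq1$. Taking the inner product of $z-\hat z_l$ with the vector in~\eqref{eqn:denoise} gives
\begin{align}\label{eqn:mmse}
\tr\Sigma_l\leq7\eta+\E\langle K(\xi),G(\sigma\xi)\rangle,\qquad K(\xi):=\E[\hat z_l-z\,|\,\xi].
\end{align}
The map $K$ has mean zero. Differentiating Bayes' formula shows that the Jacobian of $\hat z_l$ with respect to $y_l$ is $C_l/\sigma^2$. Hence $\nabla K(\xi)=\E[C_l|\xi]/\sigma$. Like $\Pi$, the map $G$ is $1$-Lipschitz and is the gradient of a convex function. Thus $0\preceq\nabla G\preceq\Id$ almost everywhere.

Let $\xi^t:=t\xi+\sqrt{1-t^2}\,\xi'$, where $\xi'$ is an independent copy of $\xi$. The Gaussian covariance identity~\cite{bgh} states that, for Lipschitz real functions $\varphi_1,\varphi_2$,
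\[
\mathrm{Cov}(\varphi_1(\xi),\varphi_2(\xi))=\int_0^1\E\langle\nabla\varphi_1(\xi),\nabla\varphi_2(\xi^t)\rangle\,\mathrm{d}t.
\]
Applying it to each coordinate gives
\[
\E\langle K(\xi),G(\sigma\xi)\rangle=\E\tr(C_lA(\xi)),\qquad A(\xi):=\int_0^1\E[\nabla G(\sigma\xi^t)\,|\,\xi]\,\mathrm{d}t.
\]
We have $0\preceq A(\xi)\preceq\Id$. Put $M:=\E A(\xi)=\E\nabla G(\sigma\xi)$. Since $G$ takes values in $Z$, Gaussian integration by parts and~\eqref{eqn:width} give
\[
\tr M=\frac{\E\langle\xi,G(\sigma\xi)\rangle}{\sigma}\leq\frac{w(Z)}{\sigma}\leq\frac{9mk}{\eta^6}\leq\frac\kappa2,
\]
provided that $c_0$ is small enough. So $M\in\mathcal{M}$. The matrix $C_{l-1}$ is independent of $\xi$. Using~\eqref{eqn:stable} twice, we obtain
\[
\E\tr(C_lA(\xi))\leq\tr(\Sigma_{l-1}M)+3\eta\leq\tr(\Sigma_lM)+6\eta.
\]
With~\eqref{eqn:mmse}, this yields $\tr((\Id-M)\Sigma_l)\leq13\eta<a^2/2$, which contradicts~\eqref{eqn:hard}.
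\end{proof}

We can now state and prove the main result.

\setcounter{theorem}{0}
\begin{theorem}\label{tho:main}
Let $\G$ satisfy Assumption~\ref{assum:gradient}, let $0<\rho\leq1$, and suppose that $N:=n\sqrt\rho\geq1$.
\begin{enumerate}
\item[(i)] For every nonempty compact convex $\Theta\subseteq\B$, Algorithm~\ref{alg:train} is $\rho$-zCDP and has risk at most $C\,\Gamma(\G,N)\log^{3/2}(2N)$.
\item[(ii)] For $\Theta=\B$, every $\rho$-zCDP algorithm has risk at least $c\,\Gamma(\G,N)/\log^{1/4}(2d)$. This holds even if its output may lie outside $\B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Proposition~\ref{prop:upper}. For part (ii), we first isolate one scale of $\G$.

Let $\kappa^*$ attain the maximum in~\eqref{eqn:gamma}, and let $r:=\Delta_\G(\kappa^*,(\kappa^*/N)^2)$. Put $\kappa_0:=\lfloor\kappa^*/2\rfloor$, $\kappa:=\kappa^*-\kappa_0$, and $b:=\kappa^2/N^2$. Maximality gives $\Delta_\G(\kappa_0,\kappa_0^2/N^2)\leq\sqrt2\,r$. Hence $\G\subseteq E_0+\mathcal{C}_0+2r\B$, with $\dim E_0\leq\kappa_0$ and $\log_2|\mathcal{C}_0|\leq\kappa_0^2/N^2$. Let $P$ project onto $E_0^\perp$, and define
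\[
\HH:=\B\cap\frac{1}{2r}P\G.
\]
If $x,x'\in P\G$ lie in a common ball of radius $2r$, then $x-x'\in4r\HH$, by convexity and symmetry. Thus $|\mathcal{C}_0|$ translates of $4r\HH$ cover $P\G$. Combining this cover with a compressor for $\HH$, and using $\kappa_0^2+\kappa^2\leq(\kappa^*)^2$, we get $r\leq4r\Delta_\HH(\kappa,b)$. In summary,
\begin{align}\label{eqn:scale}
\Delta_\HH(\kappa,b)\geq\frac14,\qquad\Gamma(\G,N)\leq\frac{r\sqrt{2(\kappa+1)}}{N},\qquad\kappa\leq N^2.
\end{align}

Next we choose the parameters of Proposition~\ref{prop:sums}.
\begin{itemize}
\item If $c_0^2b<L$, take $k:=1$ and $m:=\min\{\kappa+1,\lfloor N\rfloor\}$. Case (a) applies, and $\kappa<N\sqrt L/c_0$.
\item Otherwise, take $k:=c_0^2b/L$ and $m:=\lfloor N/\sqrt k\rfloor$. Then $1\leq k\leq b\leq N^2$, and $mk$ lies between $N\sqrt k/2$ and $N\sqrt k=c_0\kappa/\sqrt L$. Case (b) applies.
\end{itemize}
In both cases,
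\begin{align}\label{eqn:parameters}
k\geq1,\qquad m\sqrt k\leq N,\qquad mk\geq c(\kappa+1)/\sqrt L.
\end{align}

Let $u_1,\dots,u_m$ be the vectors from Proposition~\ref{prop:sums}, with sum $S$. Let $q:=\lfloor\sqrt{k/\rho}\rfloor$. Then $q\geq\frac12\sqrt{k/\rho}$ and $mq\leq n$. For each $i$, take $q$ copies of the shortest $g\in\G$ with $Pg=2ru_i$, and pad the list with zeros to length $n$. Its projected average is $\mu=(2rq/n)S$. With $s:=2rq\sqrt m/n$, we have $\E\|\mu\|^4\leq3s^4$.

Given a $\rho$-zCDP algorithm with risk $\alpha$, let $\hat\mu$ be the estimator from Proposition~\ref{prop:reduction}. Changing one $u_i$ changes at most $q$ records. By independence and the relative entropy bound for groups,
\[
I(u_1,\dots,u_m;\hat\mu)\leq\sum_{i=1}^mI(u_i;\hat\mu\,|\,(u_j)_{j\neq i})\leq m\rho q^2\leq mk.
\]
Proposition~\ref{prop:sums} gives $\E\|\hat\mu-\mu\|^2\geq c_0s^2$. On the event $\|\mu\|>\lambda$, the squared error is at most $4\|\mu\|^2\leq4\|\mu\|^4/\lambda^2$. Consequently,
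\[
c_0s^2\leq4\lambda\alpha+12s^4/\lambda^2.
\]
Choosing $\lambda=s\sqrt{24/c_0}$ shows that $\alpha\geq cs$. Finally, \eqref{eqn:scale} and~\eqref{eqn:parameters} give $s\geq r\sqrt{mk}/N\geq c\,\Gamma(\G,N)/L^{1/4}$.
\end{proof}

The upper bound carries over to $(\epsilon,\delta)$-differential privacy for every $\G$. The proof of the lower bound uses privacy for large groups, which that notion does not provide. We recover the lower bound for the sets that arise in sparsification. Call $\G$ \emph{sign-symmetric} if it is invariant under changing the sign of any coordinate. The convex hull of any compact set defined through the magnitudes of the entries has this property.

\begin{theorem}\label{tho:approx}
Let $\G$ satisfy Assumption~\ref{assum:gradient} and be sign-symmetric. Let $0<\epsilon\leq1$, $0<\delta\leq1/(48n)$, and $N:=n\epsilon\geq1$. The optimal risk $\alpha^*$ of $(\epsilon,\delta)$-differentially private algorithms for $\Theta=\B$ satisfies
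\[
\frac{c\,\Gamma(\G,N)}{\log(2dN)}\leq\alpha^*\leq C\,\Gamma(\G,N)\log^{3/2}(2N)\sqrt{\log(1/\delta)}.
\]
\end{theorem}

\begin{proof}
For the upper bound, put $t:=4\sqrt{\ln(1/\delta)}$ and $\rho:=\epsilon^2/t^2$. If $N\geq t$, apply Theorem~\ref{tho:main}(i), noting from~\eqref{eqn:gamma} that $\Gamma(\G,N/t)\leq t\,\Gamma(\G,N)$. If $N<t$, a fixed output in $\B$ has risk at most $2\Delta_\G(0,0)\leq2t\,\Gamma(\G,N)$.

For the lower bound, let $\kappa$ attain the maximum in~\eqref{eqn:gamma}. Put
\[
b:=\frac{\kappa^2}{N^2},\qquad r:=\Delta_\G(\kappa,b),\qquad\Lambda:=\log_2(9dN),\qquad r':=\frac{r}{3\sqrt\Lambda}.
\]
Maximality implies $\G\subseteq2rN\B$. Let $s_0$ be the largest power of two with $(s_0-1)\Lambda\leq b$, so that $s_0\geq\max\{1,b/(2\Lambda)\}$. Call a set $A$ of $s$ coordinates \emph{heavy} if $\G$ contains the cube $\{\pm r'/\sqrt s\}^A$, extended by zeros. For each power of two $s$ with $s_0\leq s\leq d$, choose a maximal family of disjoint heavy sets of size $s$. Let $U$ be the union of all chosen sets.

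We claim that $|U|\geq\kappa+1$. Take $g\in\G$ and delete its coordinates in $U$. For each of the above values of $s$, the $s$-th largest remaining magnitude is below $r'/\sqrt s$. Otherwise, convexity and sign symmetry would give another disjoint heavy set. The entries outside the largest $s_0-1$ therefore have norm at most $r'\sqrt\Lambda=r/3$. The largest $s_0-1$ entries can be encoded within distance $r/2$ using at most $(9dN)^{s_0-1}\leq2^b$ codewords. If $|U|\leq\kappa$, this would give $\Delta_\G(\kappa,b)\leq5r/6$, which is false. The claim follows.

Hence, for some $s\geq s_0$, there are $m_0$ disjoint heavy sets of size $s$, with $m_0s\geq(\kappa+1)/\Lambda$. Put
\[
q:=\min\Big\{n,\max\Big\{1,\Big\lfloor\frac{\sqrt s}{24\epsilon}\Big\rfloor\Big\}\Big\},\qquad m:=\min\Big\{m_0,\Big\lfloor\frac nq\Big\rfloor\Big\},\qquad\lambda:=\frac{r'q\sqrt m}{n}.
\]
Since $q/n\geq\min\{1,\sqrt s/(48N)\}$, we have
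\begin{align}\label{eqn:lambda}
\lambda^2\geq c\,r'^2\min\Big\{1,\frac{m_0s}{N^2},\frac{\sqrt s}{N}\Big\}\geq c\,\frac{r'^2(\kappa+1)}{\Lambda N^2}\geq c\,\frac{\Gamma(\G,N)^2}{\Lambda^2}.
\end{align}

Independently for each of $m$ of these sets $A$, draw $p$ uniformly from $[-1,1]^A$. Then draw $x_1,\dots,x_q\in\{\pm1\}^A$, with independent entries and mean $p$. Use the vectors $r'x_i/\sqrt s$ as records, and pad with zeros. Their average $\mu$ satisfies $\|\mu\|\leq\lambda$. Given an algorithm with risk $\alpha$, Proposition~\ref{prop:reduction} with $P=\Id$ yields a private $\hat\mu$ with $\E\|\hat\mu-\mu\|^2\leq4\lambda\alpha$.

Fix one block $A$. Rescaling and clipping $\hat\mu$ gives an estimate $X\in[-1,1]^A$ of $\bar x:=\frac1q\sum_ix_i$. We claim that $\E\|X-\bar x\|_1\geq s/12$. If $q=1$, privacy makes each sign wrong with probability at least $(1-\delta)/(1+e)\geq1/4$, which suffices. If $q>1$, then $q\leq\sqrt s/(24\epsilon)$. The fingerprinting lemma~\cite{bsu}, summed over coordinates, states that every $[-1,1]^A$-valued estimator satisfies
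\[
\sum_{i=1}^q\E\langle X,x_i-p\rangle+2\,\E\|X-\bar x\|_1\geq s/3.
\]
Each inner product is at most $2s$ in magnitude. If $x_i$ is resampled in the input to the estimator, the inner product has mean zero and second moment at most $s$. Privacy, applied to its positive and negative parts, gives $\E\langle X,x_i-p\rangle\leq2\epsilon\sqrt s+4\delta s$. These terms sum to at most $s/6$, which proves the claim.

It follows that $\E\|X-\bar x\|^2\geq s/144$. Summing over blocks gives $4\lambda\alpha\geq\lambda^2/144$, and~\eqref{eqn:lambda} completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}
The theorems reduce the search for an optimal private learner to a question about compression. Table~\ref{tab:rates} evaluates the answer for several gradient sets.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\toprule
Gradient set & Optimal risk\\
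\midrule
$|g_i|\leq\Xi$ for all $i$ & $\Xi\sqrt d\,\min\{1,\ \sqrt d/N\}$\\
$\|g\|_p\leq1$, \ $1\leq p\leq4/3$ & $\min\{N^{-1/2},\ \sqrt d/N\}$\\
$\|g\|_p\leq1$, \ $4/3\leq p\leq2$ & $\min\{N^{1-2/p},\ d^{3/2-2/p}N^{2/p-2},\ \sqrt d/N\}$\\
$\|g\|_*\leq1$, \ $g\in\R^{d_1\times d_2}$, \ $d_1\geq d_2$ & $\min\{1,\ d_1^{1/4}/\sqrt N,\ \sqrt{d_1d_2}/N\}$\\
\bottomrule
\end{tabular}
\caption{\label{tab:rates} Optimal risks up to logarithmic factors. Here $N=n\sqrt\rho$ for $\rho$-zCDP, and $N=n\epsilon$ for $(\epsilon,\delta)$-differential privacy.}
\end{table}

\begin{proposition}
The rates in Table~\ref{tab:rates} hold for $\Theta=\B$ in the parameter ranges of Theorems~\ref{tho:main} and~\ref{tho:approx}, up to powers of $\log(2dN)$ and, for the latter, $\log(1/\delta)$.
\end{proposition}

\begin{proof}
Only terms with $b=\kappa^2/N^2\leq\kappa<d$ contribute to~\eqref{eqn:gamma}. For upper bounds on $\Delta_\G$, the box has radius $\Xi\sqrt d$. For the $\ell_p$ ball, keeping the $s$ largest entries and rounding them takes $Cs\log(2d)$ bits and has error $Cs^{1/2-1/p}$. For the trace-norm ball, where $d=d_1d_2$, keeping the $s$ leading singular components and rounding them takes $Csd_1\log(2d)$ bits and has error $Cs^{-1/2}$. Both balls have radius one.

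For lower bounds, let $\dim E\leq d/4$ and let $P$ project onto $E^\perp$. At least half of the coordinate vectors $e_i$ satisfy $\|Pe_i\|^2\geq1/2$; call these coordinates good. Suppose that $\G$ contains the cube $\mathcal{X}=\{\pm R/\sqrt s\}^A$ on a set $A$ of $s$ good coordinates. Then $w(P\mathcal{X})\geq R\sqrt{s/\pi}$. If $2^b$ balls of radius $r$ cover $P\mathcal{X}$, then choosing one point of $P\mathcal{X}$ in each ball that meets it gives
\[
w(P\mathcal{X})\leq R\sqrt{2b}+2r\sqrt{2s}.
\]
Thus $r\geq cR$ whenever $b\leq s/32$.

Apply this for $\kappa\leq d/128$. For the box, take $s=\lceil d/2\rceil$ and $R=\Xi\sqrt s$. For the $\ell_p$ ball, take $s=\max\{1,\lceil32b\rceil\}$ and $R=s^{1/2-1/p}$. For the trace-norm ball, take $s=\lceil d_1/2\rceil$ good entries in one column and $R=1$, which covers $b\leq d_1/64$. Substitution in~\eqref{eqn:gamma} gives the table. For instance, for the $\ell_p$ ball it gives, up to logarithms,
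\[
\Gamma(\G,N)\asymp\max_{1\leq\kappa\leq\min\{d,N^2\}}\frac{\sqrt\kappa}{N}\Big(1+\frac\kappa N\Big)^{1-2/p}.
\]
The first three sets are sign-symmetric. The trace-norm ball is not, but it contains the sign-symmetric set of matrices whose column norms sum to at most one. That set contains the cubes used above, so the lower bound of Theorem~\ref{tho:approx} transfers.
\end{proof}

The first row is the setting of~\cite{farokhi}. Its rate is the known rate without compression~\cite{bst}. The next two rows describe gradients that are only approximately sparse, and the threshold $p=4/3$ has a simple explanation. Entries of rank about $s$ have total norm at most about $s^{1/2-1/p}$, and releasing them incurs an error of about $s^{3/4-1/p}/\sqrt N$. The largest entries dominate the error when $p<4/3$, and the smallest retained entries dominate when $p>4/3$. The last row covers rank-one gradients, which arise in multiclass linear models.

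\section{Conclusions}
We characterized the optimal risk of private convex learning over the Euclidean ball, for every symmetric convex gradient set and every sample size, up to logarithmic factors. It is governed by how well one gradient can be compressed to a subspace and a codebook. Under concentrated privacy, no algorithm does substantially better than compression followed by Gaussian noise.

Three limitations remain. The algorithm needs good compressors for $\G$, and we do not claim that these can be found or used in polynomial time for every $\G$. The lower bound concerns the Euclidean ball, and smaller constraint sets can allow better rates. Finally, under $(\epsilon,\delta)$-differential privacy, we proved the lower bound only for sign-symmetric sets and for sets that contain an equally hard sign-symmetric subset. A characterization for all gradient sets under that notion remains open.

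\end{document}
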